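# Shrinkage estimation with singular priors on a graph: the Lovász number determines the worst-case Stein gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The means of $m$ independent normal observations with known variances are estimated under variance-scaled quadratic loss. The prior is singular normal, with a precision matrix that annihilates constants and is supported on a connected neighbourhood graph $G$. The minimaxity conditions of Nakada, Kubokawa, Ghosh and Karmakar involve a sum of eigenvalue ratios, which unequal variances can push below the required value 2. We show that, when the precision matrix may depend on the variances, the largest sum that can be guaranteed for all variances is exactly $m-\vartheta(G)$, where $\vartheta(G)$ is the Lovász number. The largest risk reduction that can be guaranteed at the James-Stein rate, for all variances and directions, has coefficient $\{m-\vartheta(G)-2\}_+^2$. A minimax empirical Bayes estimator attains it, and no estimator of, or prior on, the variance component guarantees more. For nonnegative neighbour weights, Szegedy's variant replaces $\vartheta(G)$, and on perfect graphs the limit persists when all these weights are estimated from the data. In the spatial Fay-Herriot model with $p$ covariates, the moment-based empirical Bayes estimator can be made to dominate the direct estimator for all variances if $2\vartheta(G)<m-p-3$. For $p=0$ this is impossible if $2\vartheta(G)>m-3$.

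*Keywords:* Fay-Herriot model, Gaussian Markov random field prior, Lovász number, minimaxity, multi-task averaging, Stein estimator

*2010 MSC:* 62C20, 62C12, 05C50

## 1. Introduction

The estimator of James and Stein [16] improves on the observed vector in three or more dimensions. When the coordinates are shrunk by unequal amounts, the role of the dimension is taken by the ratio of a trace to a largest eigenvalue. Conditions on such ratios were found by Bock [5] and Brown [7], and by Casella [9] and Shinozaki and Chang [21] for ridge and empirical Bayes estimators.

Nakada, Kubokawa, Ghosh and Karmakar [20] carried this theory over to priors with a singular precision matrix $C$. These include the pairwise difference priors of spatial statistics [3] and multi-task averaging [13]. For a sampling covariance matrix $D$, their conditions are expressed through
$$T(C,D)=\operatorname{tr}(DC)/\lambda_{\max}(DC),$$
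which they write as $\sum_i\lambda_r/\lambda_i$. They need $T>2$, and they allow a shrinkage constant up to $2(T-2)$. They verify $T>2$ for smoothing priors with equal variances. In small area estimation, however, the variances differ, and for a fixed $C$ a single large variance drives $T$ towards 1. Their results are then empty.

Berger [2] avoided restrictions of this kind by adapting the shrinkage to the variances. A spatial prior has less freedom, because the map decides which areas are neighbours and only the weights between neighbours can be chosen. We ask how far the results of [20] can be improved by this choice. The answer involves the number $\vartheta(G)$ that Lovász [18] introduced to bound the Shannon capacity of a graph.

There are three main findings. First,
$$\inf_D\,\sup_C\,T(C,D)=m-\vartheta(G),$$
where $D$ is diagonal and $C$ is supported on $G$ and annihilates constants. The matrix we construct meets the corresponding bound on every subregion simultaneously. Secondly, this limit is not peculiar to the estimators of [20]. It determines the best worst-case risk reduction at the James-Stein rate among all empirical and hierarchical Bayes estimators based on such a matrix. Thirdly, we obtain finite-sample frequentist dominance in the spatial Fay-Herriot model under a condition on the graph and the number of covariates alone. The corresponding result in [20, Proposition 8] is a second-order statement about model-averaged risk, and its condition restricts the variances.

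The proofs borrow several ideas. Minimizing the largest Laplacian eigenvalue over edge weights was studied by Göring, Helmberg and Reiss [14], and our inner optimization is of that type. Our construction maximizes a weighted sum of logarithms over the theta body of Grötschel, Lovász and Schrijver [15], which is the entropy splitting device of Csiszár et al. [10]. The passage from $T$ to risk uses diffuse priors in the manner of Brown [6, 8] and Bickel [4], with the test functions of Hardy's inequality. To our knowledge, the identity above and the resulting graph-theoretic limits on shrinkage are new.

Section 2 describes the estimators and the graph parameters. Section 3 gives the exact limits, and Section 4 treats small area estimation. Section 5 has concluding remarks. The proofs are collected in the Appendix.

## 2. Bayes Estimation for Singular Priors on a Graph

### 2.1. Empirical and hierarchical Bayes estimators

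Let $y\sim\mathcal N_m(\theta,D)$, where $D=\operatorname{diag}(D_1,\dots,D_m)$ is known and positive definite. Let $G$ be a connected graph on $V=\{1,\dots,m\}$, $m\ge2$. Write $\mathcal Z(G)$ for the symmetric matrices whose $(i,j)$ entry is zero whenever $i\ne j$ are not neighbours. The precision matrices considered are
$$\mathcal C(G)=\{C\in\mathcal Z(G):\ C\succeq0,\ C\mathbf 1=0,\ C\neq0\}.$$
For these, $\theta^\top C\theta=\sum_{i<j}w_{ij}(\theta_i-\theta_j)^2$ with $w_{ij}=-C_{ij}$. The subclass with all $w_{ij}\ge0$ is denoted by $\mathcal C^+(G)$.

Under the prior proportional to $\tau^{-\operatorname{rank}C}\exp\{-\theta^\top C\theta/(2\tau^2)\}$, the Bayes estimator is
$$\widehat\theta^{\rm B}(\tau^2)=y-(\tau^2D^{-1}+C)^{-1}Cy,\tag{1}$$
extended by continuity to $\tau^2=0$ and $\tau^2=\infty$. Let $\mathcal E(C)$ consist of two kinds of estimators:

- the empirical Bayes estimators $\widehat\theta^{\rm B}(\hat\tau^2)$, for any measurable $\hat\tau^2(y)\in[0,\infty]$;
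- the hierarchical Bayes estimators $E[\widehat\theta^{\rm B}(\tau^2)\mid y]$, for any possibly improper prior on $\tau^2\in[0,\infty)$ with a proper posterior.

For a nonempty region $S\subset V$, put
$$R_S(\theta,\widehat\theta)=\sum_{i\in S}E[(\hat\theta_i-\theta_i)^2\mid\theta]/D_i,$$
and let $R=R_V$. An estimator is minimax if and only if $R\le m$ for all $\theta$. With $\|\theta\|_D^2=\min_c\sum_i(\theta_i-c)^2/D_i$, define the *Stein gain*
$$\gamma(\widehat\theta)=\liminf_{\|\theta\|_D\to\infty}\|\theta\|_D^2\,\{m-R(\theta,\widehat\theta)\}.$$
A risk guarantee of the form $R\le m-c/(\|\theta\|_D^2+c')$ forces $c\le\gamma(\widehat\theta)$. The James-Stein estimator centred at the weighted mean has gain $(m-3)^2$.

We shall use one result of [20]. Let
$$Q(\tau^2)=\min_\theta\{(y-\theta)^\top D^{-1}(y-\theta)+\tau^{-2}\theta^\top C\theta\}.$$
Let $\hat\tau_1^2$ solve $Q(\tau^2)=a$, with $\hat\tau_1^2=0$ if there is no positive solution. By [20, Proposition 2], $\widehat\theta^{\rm EB1}=\widehat\theta^{\rm B}(\hat\tau_1^2)$ is minimax if
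$$0<a\le2\{T(C,D)-2\}.\tag{2}$$
This holds for any nonzero singular $C\succeq0$. The difficulty with unequal variances is seen from
$$T(C,D)\le\sum_iD_iC_{ii}\Big/\max_iD_iC_{ii}.\tag{3}$$

### 2.2. The Lovász number and examples

The Lovász number is
$$\vartheta(G)=\min\{\max_iZ_{ii}:\ Z\in\mathcal Z(G),\ Z\succeq\mathbf 1\mathbf 1^\top\}.\tag{4}$$
Szegedy's number $\vartheta^+(G)$ [23] is the same minimum over the subclass $\mathcal Z^+(G)$ of matrices with nonnegative entries. Equalizing the diagonal and subtracting $\mathbf 1\mathbf 1^\top$ gives the usual definitions [11, Definition 5]. Put
$$\nu(G)=m-\vartheta(G),\qquad\nu^+(G)=m-\vartheta^+(G).$$
For the subgraph $G_S$ induced on a region $S$, these are defined with $|S|$ in place of $m$.

Let $\alpha(G)$ be the largest number of mutually nonadjacent vertices, and $\bar\chi(G)$ the least number of cliques that partition $V$. It is well known that
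$$\alpha(G)\le\vartheta(G)\le\vartheta^+(G)\le\bar\chi(G).\tag{5}$$
All four agree for perfect graphs, which include bipartite and chordal graphs.

**Example 1 (Serial and lattice data).** A path has $\nu=\nu^+=\lfloor m/2\rfloor$. Consider next a square lattice with an even side. With horizontal and vertical neighbours, a checkerboard and a tiling by dominoes give $\nu=\nu^+=m/2$ through (5). If diagonal neighbours are added, a tiling by $2\times2$ blocks, together with the upper left cell of each block, gives $\nu=\nu^+=3m/4$.

**Example 2 (Five areas in a ring).** Here $\vartheta=\sqrt5$ [18]. The matrix $Z$ with diagonal entries $\sqrt5$ and neighbour entries $(5-\sqrt5)/2$ is feasible in (4), so $\nu=\nu^+=5-\sqrt5>2$. Priors that only pool within disjoint cliques have rank at most 2, and hence $T\le2$.

**Example 3 (Triangle-free graphs).** Pooling within disjoint cliques gives $T\le m/2$ on any triangle-free graph. Alon [1] constructed such graphs with $\vartheta=O(m^{2/3})$, so that $\nu/m\to1$.

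## 3. Exact Limits for Minimax Shrinkage

Rescaling $C$ only rescales $\tau^2$. We call $C$ *normalized* if $\lambda_{\max}(DC)\le1$, and put
$$\kappa_S(C)=\sum_{i\in S}D_iC_{ii}.$$
Then $T(C,D)\ge\kappa_V(C)$, with equality when $\lambda_{\max}(DC)=1$.

**Proposition 1.**

(i) *For every $D$ there is a normalized $C_D\in\mathcal C(G)$ such that $\kappa_S(C_D)\ge\nu(G_S)$ for all regions $S$.*

(ii) *For every region $S$ and $\varepsilon>0$ there is a $D$ such that $\kappa_S(C)\le\nu(G_S)+\varepsilon$ for all normalized $C\in\mathcal C(G)$.*

*Both statements also hold with $\mathcal C^+$ and $\nu^+$ in place of $\mathcal C$ and $\nu$. In particular,*
$$\inf_D\sup_{C\in\mathcal C(G)}T(C,D)=m-\vartheta(G),\qquad\inf_D\sup_{C\in\mathcal C^+(G)}T(C,D)=m-\vartheta^+(G).\tag{6}$$

The matrix $C_D$ comes from the convex program
$$\text{maximize }\sum_iD_i^{-1}\log h_i\quad\text{subject to}\quad Y\in\mathcal Z(G),\ \ Y_{ii}=h_i,\ \ Y\succeq hh^\top.\tag{7}$$
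Its weights are $w_{ij}\propto Y_{ij}/(h_ih_jD_iD_j)$. Using $\mathcal Z^+(G)$ in (7) gives nonnegative weights.

We next turn Proposition 1(i) into a risk bound. The estimator below is the closed-form estimator of [20] when $C$ has rank $m-1$. Their dominance result concerns $S=V$.

**Proposition 2.** *Let $C\in\mathcal C(G)$ be normalized, let $a>0$, and let $\widehat\theta_a=\widehat\theta^{\rm B}(\|y\|_D^2/a)$. For every $\theta$ and every region $S$ with $a\le2\{\kappa_S(C)-2\}$,*
$$R_S(\theta,\widehat\theta_a)\le|S|-\frac{a\{2\kappa_S(C)-4-a\}}{\|\theta\|_D^2+m-1+a}.$$
*In particular, if $\nu=\nu(G)>2$, the choices $C=C_D$ and $a=\nu-2$ give, for all $D$ and $\theta$,*
$$R(\theta,\widehat\theta_a)\le m-\frac{(\nu-2)^2}{\|\theta\|_D^2+m+\nu-3}.\tag{8}$$
*With nonnegative weights, the same holds for $\nu^+$ in place of $\nu$.*

**Remark 1.** If $S$ contains three disjoint pairs of neighbours, then $\nu^+(G_S)\ge3$ by (5). Hence, whatever the variances, one pairwise difference estimator with $a=1$ strictly improves on $y$ in all such regions at once.

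The main result is that the numerator in (8) cannot be increased by any choice of $C$ or any treatment of $\tau^2$.

**Proposition 3.** *For every $D$ and $C\in\mathcal C(G)$, the maximum of $\gamma$ over $\mathcal E(C)$ is $\{T(C,D)-2\}_+^2$, and it is attained by a minimax estimator. Consequently,*
$$\inf_D\ \sup_{C\in\mathcal C(G)}\ \sup_{\widehat\theta\in\mathcal E(C)}\gamma(\widehat\theta)=\{m-\vartheta(G)-2\}_+^2.\tag{9}$$
*The same holds with $\mathcal C^+$ and $\vartheta^+$ in place of $\mathcal C$ and $\vartheta$.*

**Remark 2.** The complete graph has $\vartheta=1$, and (9) returns the James-Stein value $(m-3)^2$. Restricting the prior to $G$ therefore costs exactly $\vartheta(G)-1$ dimensions in the worst case. For the ring of Example 2, the value of (9) is $(3-\sqrt5)^2$.

In multi-task averaging, the weights themselves are often estimated from the data [13]. Let $\mathcal A(G)$ be the class of all estimators
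$$\widehat\theta=\{D^{-1}+C(y)\}^{-1}D^{-1}y,$$
where $C(y)\in\mathcal C^+(G)\cup\{0\}$ is an arbitrary measurable function.

**Proposition 4.** *It holds that*
$$\{m-\vartheta^+(G)-2\}_+^2\ \le\ \inf_D\sup_{\widehat\theta\in\mathcal A(G)}\gamma(\widehat\theta)\ \le\ \{m-\alpha(G)-2\}_+^2.$$

The bounds coincide for perfect graphs and for the lattices of Example 1. On these graphs, estimating a separate weight for every pair of neighbours does not improve the worst-case gain over estimating $\tau^2$ alone.

## 4. Small Area Estimation with Unequal Variances

### 4.1. Dominance in the spatial Fay-Herriot model

The spatial version of the Fay-Herriot model [12] used in [20] is
$$y=\theta+\epsilon,\qquad\theta=X\beta+v,\qquad\epsilon\sim\mathcal N_m(0,D),$$
where $v$ has the singular prior with precision $A/\tau^2$. We take $A\in\mathcal C(G)$ of rank $m-1$, so that the intercept is absorbed in $v$. The matrix $X$ is $m\times p$, and $(\mathbf 1,X)$ has full column rank.

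For known $\tau^2$, the estimator of [20] minimizes
$$(y-\theta)^\top D^{-1}(y-\theta)+\tau^{-2}(\theta-X\beta)^\top A(\theta-X\beta)\tag{10}$$
over $(\theta,\beta)$. The Fay-Herriot estimator of $\tau^2$ equates the minimum to $m-1-p$, with truncation at zero. Call the resulting estimator $\widehat\theta^{\rm FH}$. It has no adjustable shrinkage constant.

**Proposition 5.** *If $2T(A,D)\ge m+p+3$, then $\widehat\theta^{\rm FH}$ dominates $y$ in the risk $R$. For $p=0$ this condition is also necessary for minimaxity. Consequently:*

(i) *If $2\vartheta(G)<m-p-3$, then for every $D$ there is an $A\in\mathcal C(G)$ of rank $m-1$ such that $\widehat\theta^{\rm FH}$ dominates $y$ for every $X$ as above.*

(ii) *If $p=0$ and $2\vartheta(G)>m-3$, then there is a $D$ for which no $A\in\mathcal C(G)$ of rank $m-1$ makes $\widehat\theta^{\rm FH}$ minimax.*

*The same holds with $\mathcal C^+$ and $\vartheta^+$, and then all neighbour weights in* (i) *can be taken positive.*

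For the lattice of Example 1 with diagonal neighbours, (i) applies whenever $p<m/2-3$.

### 4.2. Rescaling a given similarity matrix

An analyst may wish to keep a chosen pattern of similarities rather than solve (7). Rescaling its rows and columns already gives a bound that is free of $D$.

**Proposition 6.** *Let $M\in\mathcal Z^+(G)$ be positive definite with unit diagonal, $M\ne I_m$. For every $D$ there is a unique positive vector $q$ with $q_i\sum_jM_{ij}q_j=1/D_i$ for all $i$. The matrix $C$ with weights $w_{ij}=q_iq_jM_{ij}$ is normalized, and*
$$\kappa_S(C)\ge|S|-\mathbf 1^\top(M_{SS})^{-1}\mathbf 1\quad\text{for every region }S.$$

The existence of the scaling is classical [19]. The quantity $\mathbf 1^\top M^{-1}\mathbf 1$ is the magnitude of $M$. For $S=V$, the inequality can also be read from the maximum diversity theorem of Leinster and Meckes [17].

For $M_{ij}=\rho^{|i-j|}$ with $0<\rho<1$, the magnitude is $\{m(1-\rho)+2\rho\}/(1+\rho)$, so $T\ge2\rho(m-1)/(1+\rho)$. The simulations in [20] use this similarity matrix with $\rho=e^{-1}$. After rescaling, $\widehat\theta^{\rm FH}$ with $p=0$ dominates $y$ for all variances once $m\ge54$.

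### 4.3. An example

Table 5 of [20] gives standard deviations of health spending for seven prefectures. We treat these seven as a separate problem, with prefectures that share a land border as neighbours.

| | Mie | Shiga | Kyoto | Osaka | Hyogo | Nara | Wakayama |
|---|---|---|---|---|---|---|---|
| $D_i^{1/2}$ | 2461 | 1217 | 9113 | 3939 | 1955 | 2542 | 2146 |
| Neighbours | 4 | 2 | 5 | 4 | 2 | 4 | 3 |

With unit weights between neighbours, (3) gives $T<1.33$. By Proposition 3, no empirical or hierarchical Bayes estimator with these weights has positive Stein gain.

However, Shiga, Hyogo and Nara are mutually nonadjacent, while {Mie, Shiga}, {Kyoto, Osaka, Hyogo} and {Nara, Wakayama} are cliques. Hence $\nu=\nu^+=4$. Suitable nonnegative weights on the same map give a minimax estimator with gain at least 4, and no larger value can be guaranteed for all variances.

## 5. Concluding Remarks

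For known diagonal variances and variance-scaled loss, the eigenvalue ratio of [20] can always be raised to $m-\vartheta(G)$ without adding neighbours, and in the worst case no further. The lower bounds on risk concern distant means in the least favourable direction. They do not rank priors by their performance at spatially smooth means. The weights from (7) depend on the sampling variances and may vanish on some edges, although an arbitrarily small perturbation restores those edges. We have not determined the value in Proposition 4 when its two bounds differ.

## A. Appendix

Put $z=D^{-1/2}y\sim\mathcal N_m(\eta,I_m)$, where $\eta=D^{-1/2}\theta$, and put $K=D^{1/2}CD^{1/2}$. Let $u$ be the unit vector in the direction of $D^{-1/2}\mathbf 1$, and let $\Pi=I_m-uu^\top$. Then $Ku=0$ and $\|\theta\|_D=|\Pi\eta|$, where $|\cdot|$ is the Euclidean norm.

We write estimators as $D^{-1/2}\widehat\theta=z-g(z)$. For (1), $g(z)=K(K+\tau^2I_m)^{-1}z$. Every estimator in $\mathcal E(C)$ or $\mathcal A(G)$ therefore satisfies $|g(z)|\le|z|$ and $z^\top g(z)\ge0$.

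**Proof of Proposition 1.** We treat both cases together. In the nonnegative case, read $\mathcal C^+,\mathcal Z^+,\vartheta^+$ for $\mathcal C,\mathcal Z,\vartheta$.

Put $P=I_m-K$. The conditions $0\preceq K\preceq I_m$ and $Ku=0$ are equivalent to $0\preceq K\preceq\Pi$. Thus a nonzero $C$ is a normalized member of $\mathcal C(G)$ if and only if
$$P\in\mathcal Z(G),\qquad uu^\top\preceq P\preceq I_m.\tag{11}$$
Moreover, $\kappa_S(C)=|S|-\sum_{i\in S}P_{ii}$.

For Part (i), let
$$\mathcal H=\{h\in\mathbb R^m:\ Y\succeq hh^\top\text{ and }Y_{ii}=h_i\text{ for all }i,\text{ for some }Y\in\mathcal Z(G)\}.$$
This set is convex, because $h\mapsto hh^\top$ is matrix convex. It is compact, because $h_i\ge h_i^2$ bounds both $h$ and $Y$.

The set $\mathcal H$ contains $\mathbf 1_S/\vartheta(G_S)$ for every region $S$, where $\mathbf 1_S$ is the indicator vector. To see this, take an optimal $Z$ in (4) for $G_S$, raise its diagonal to $\vartheta(G_S)$, divide by $\vartheta(G_S)^2$, and pad with zeros.

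Hence $\sum_iu_i^2\log h_i$ has a maximizer $h\in\mathcal H$ with positive entries. Let $Y$ be an associated matrix, and define
$$P_{ij}=u_iu_jY_{ij}/(h_ih_j).$$
Then $P\in\mathcal Z(G)$, $P\succeq uu^\top$ and $P_{ii}=u_i^2/h_i>0$. The derivative of the objective at $h$ towards any $h'\in\mathcal H$ is nonpositive. Since $|u|=1$, this says that
$$\sum_iP_{ii}h_i'\le1\quad\text{for all }h'\in\mathcal H.\tag{12}$$
Taking $h'=\mathbf 1_S/\vartheta(G_S)$ gives $\sum_{i\in S}P_{ii}\le\vartheta(G_S)$.

It remains to show that $P\preceq I_m$. Let $v$ be a leading eigenvector of $P$ with $|v|^2=\lambda_{\max}(P)$, so that $P\succeq vv^\top$. In the nonnegative case, choose $v\ge0$ by the Perron-Frobenius theorem. Put
$$\Gamma=\operatorname{diag}(v_i/P_{ii}),\qquad h_i'=v_i^2/P_{ii}.$$
The matrix $\Gamma P\Gamma$ belongs to $\mathcal Z(G)$, has diagonal $h'$, and satisfies $\Gamma P\Gamma\succeq(\Gamma v)(\Gamma v)^\top=h'h'^\top$. Thus $h'\in\mathcal H$, and (12) gives
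$$\lambda_{\max}(P)=\sum_iP_{ii}h_i'\le1.$$
So (11) holds. The corresponding $C$ is nonzero, because $\operatorname{tr}P\le\vartheta(G)\le m-1$ by (5).

For Part (ii), write $\max_iZ_{ii}$ in (4) as a maximum over probability vectors. By the minimax theorem, there is a probability vector $\pi$ supported on $S$ such that $\sum_{i\in S}\pi_iZ_{ii}\ge\vartheta(G_S)$ for every $Z$ feasible for $G_S$. For $0<\delta<1$, choose
$$1/D_i=u_i^2=(1-\delta)\pi_i+\delta/m.$$
If $P$ satisfies (11), then $Z_{ij}=P_{ij}/(u_iu_j)$, $i,j\in S$, is feasible for $G_S$. Therefore
$$\sum_{i\in S}P_{ii}=\sum_{i\in S}u_i^2Z_{ii}\ge(1-\delta)\vartheta(G_S).$$
Small $\delta$ gives Part (ii), and $S=V$ gives (6). $\square$

**Proof of Proposition 2.** Put $t=|\Pi z|^2/a$. For $t>0$, the Jacobian of $g$ is
$$K(K+tI_m)^{-1}-\frac2aK(K+tI_m)^{-2}(\Pi z)(\Pi z)^\top.$$
The eigenvalues $b$ of $K$ lie in $[0,1]$, and
$$\frac b{1+t}\le\frac b{b+t}\le\frac1{1+t},\qquad\frac{tb}{(b+t)^2}\le\frac1{1+t}.$$
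So the first term of the Jacobian is at least $K/(1+t)$. The second has rank at most one and norm at most $2/(1+t)$. It follows that $g$ is Lipschitz, and that
$$\sum_{i\in S}\frac{\partial g_i}{\partial z_i}\ge\frac{\kappa_S(C)-2}{1+t},\qquad|g|^2\le\frac{at}{(1+t)^2}\le\frac a{1+t}.$$
Stein's identity [22] now gives
$$R_S-|S|=E\Big[\sum_{i\in S}\Big(g_i^2-2\frac{\partial g_i}{\partial z_i}\Big)\Big]\le-a\{2\kappa_S(C)-4-a\}\,E\Big[\frac1{a+|\Pi z|^2}\Big].$$
Apply Jensen's inequality with $E|\Pi z|^2=\|\theta\|_D^2+m-1$. Inequality (8) then follows from Proposition 1(i). $\square$

The lower bounds on risk rest on the following lemma.

**Lemma 1.** *Let $|g(z)|\le|z|$, and put $v_n(\zeta)=ng(n\zeta)$ for $n=1,2,\dots$. Let $\psi\ge0$ be a nonzero $C^1$ function whose support is compact and disjoint from the line $\mathbb Ru$. Let $\varrho\ge0$ be measurable. Suppose that, whenever $\psi(\zeta)>0$, every finite limit point $v$ of $v_n(\zeta)$ satisfies $-\nabla\psi(\zeta)^\top v\le\varrho(\zeta)|v|$. Then*
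$$\gamma(\widehat\theta)\int\frac{\psi^2}{|\zeta|^2}\,d\zeta\le4\int\varrho^2\,d\zeta.$$

**Proof.** We may assume that $\gamma(\widehat\theta)>0$ and $\int\psi^2=1$. Give $\eta/n$ the prior density $\psi^2$. Then $z/n$ has density $f_n=\psi^2*\phi_n$, where $\phi_n$ is the density of $\mathcal N_m(0,n^{-2}I_m)$, and
$$E[z-\eta\mid z]=-n^{-1}(\nabla f_n/f_n)(z/n).$$
Since $m-R=E[2(z-\eta)^\top g-|g|^2\mid\eta]$, averaging over the prior gives
$$n^2E[m-R]=\int\big(-2\nabla f_n^\top v_n-f_n|v_n|^2\big)\,d\zeta.\tag{13}$$
On the support of $\psi$, $|\Pi\zeta|$ is bounded away from zero and is at most $|\zeta|$. So the lower limit of the left side is at least $\gamma(\widehat\theta)\int\psi^2/|\zeta|^2$.

By completing the square and using the Cauchy-Schwarz inequality, the integrand in (13) is at most
$$|\nabla f_n|^2/f_n\le4|\nabla\psi|^2*\phi_n.$$
For all $n$, this is bounded by a constant times $\Pr\{\chi_m^2\ge\operatorname{dist}(\zeta,\operatorname{supp}\psi)^2\}$, which is integrable. It tends to zero where $\psi=0$, because $\nabla\psi=0$ there.

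Where $\psi>0$, we have $f_n\to\psi^2$ and $\nabla f_n\to2\psi\nabla\psi$. Along a subsequence with $|v_n|\to\infty$, the integrand tends to $-\infty$. Along one with $v_n\to v$, its limit is at most $4\psi\varrho|v|-\psi^2|v|^2\le4\varrho^2$. The reverse Fatou lemma completes the proof. $\square$

**Proof of Proposition 3.** Scale $C$ so that $\lambda_{\max}(K)=1$, and write $T=T(C,D)$. If $T>2$, Proposition 2 with $a=T-2$ gives a minimax estimator with gain at least $(T-2)^2$. If $T\le2$, the choice $\hat\tau^2=\infty$ is minimax and has gain 0.

For the converse, rotate the coordinates so that $K=\operatorname{diag}(b_1,\dots,b_m)$ with $b_1=1$. Then $T=\sum_ib_i$ and $u_1=0$. Put $s_i(t)=b_i/(b_i+t)$, with $s_i\equiv0$ if $b_i=0$. Each estimator in $\mathcal E(C)$ has $g_i=\bar s_iz_i$, where $\bar s_i$ is $s_i(\hat\tau^2)$ or $E[s_i(\tau^2)\mid y]$. Note that $0\le s_i/s_1\le1$, and that $s_i(t)/s_1(t)\to b_i$ as $t\to\infty$.

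Fix $\zeta$ with $\zeta_1>0$. We claim that every finite limit point of $v_n(\zeta)$ has the form $cK\zeta$ with $c\ge0$. The $i$th coordinate of $v_n(\zeta)$ is $n^2\bar s_i\zeta_i$, so along a convergent subsequence $n^2\bar s_1\to c$ for some $c\ge0$.

In the empirical Bayes case, this forces $\hat\tau^2\to\infty$, and the claim follows. In the hierarchical case, it forces the prior of $\tau^2$ to have unbounded support. The ratio $\bar s_i/\bar s_1$ is the mean of $s_i/s_1$ under the probability measure proportional to
$$s_1(t)\exp\Big\{-\frac{n^2}2\sum_js_j(t)\zeta_j^2\Big\}\,\mu(dt),$$
where $\mu$ is the posterior of $\tau^2$ at $y=0$. The sum in the exponent is strictly decreasing in $t$, and $\mu$ has unbounded support. So the mass of every bounded interval tends to zero, and $\bar s_i/\bar s_1\to b_i$. This proves the claim.

Let $k\ge0$ be a nonzero $C^1$ function on $\mathbb R$ with compact support. For $\delta,\sigma>0$ and $\zeta_1>0$, put
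$$f(t)=t^{1-T/2}k(\delta\log t),\qquad H(\zeta)=\prod_{i=2}^mk\Big(\frac{\zeta_i}{\sigma\zeta_1^{b_i}}\Big),\qquad\psi(\zeta)=f(\zeta_1)H(\zeta),\tag{14}$$
and let $\psi=0$ for $\zeta_1\le0$. The support of $\psi$ is compact and misses $\mathbb Ru$.

Direct differentiation gives $(K\zeta)^\top\nabla H=0$, so $(K\zeta)^\top\nabla\psi=\zeta_1f'(\zeta_1)H$. Since $|K\zeta|\ge\zeta_1$, Lemma 1 applies with $\varrho=(-f')_+H$.

Integrating $H^2$ over $\zeta_2,\dots,\zeta_m$ gives a constant times $\sigma^{m-1}\zeta_1^{T-1}$. Also, $|\zeta|/\zeta_1\to1$ uniformly on the support as $\sigma\to0$. Hence
$$\gamma(\widehat\theta)\int_0^\infty f^2t^{T-3}\,dt\le4\int_0^\infty(-f')_+^2\,t^{T-1}\,dt.\tag{15}$$
After the substitution $x=\delta\log t$, this reads
$$\gamma(\widehat\theta)\int k^2\,dx\le\int\{(T-2)k-2\delta k'\}_+^2\,dx.$$
Letting $\delta\to0$ gives $\gamma(\widehat\theta)\le(T-2)_+^2$. Equation (9) and its nonnegative version follow from (6). $\square$

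**Proof of Proposition 4.** Denote the middle quantity by $\gamma^*$. The class $\mathcal A(G)$ contains $y$ and the estimators of Proposition 2 with $C\in\mathcal C^+(G)$. This gives the first inequality.

For the second, let $N$ be a largest set of mutually nonadjacent vertices, let $B=V\setminus N$, and put $\ell=|B|=m-\alpha(G)\ge1$. Choose $D_i=\varepsilon^2$ on $N$ and $D_i=1$ on $B$. From $D^{-1}(y-\widehat\theta)=C(y)\widehat\theta$,
$$g_i=D_i^{1/2}\sum_jF_{ij},\qquad F_{ij}=w_{ij}(y)(\hat\theta_i-\hat\theta_j)=-F_{ji}.$$

Fix $\zeta$ in the set
$$\Omega_\varepsilon=\{\zeta:\ \min_{j\in B}|\zeta_j|>\varepsilon\max_{i\in N}|\zeta_i|\},$$
and split $B$ into $B_+$ and $B_-$ according to the sign of $\zeta_j$. Take $z=n\zeta$ along a subsequence with $v_n(\zeta)\to v$. Then $\widehat\theta/n\to D^{1/2}\zeta$. So, for large $n$, the estimates on $B_+$ exceed all the other estimates, and those on $B_-$ lie below all the others. Terms within $B_\pm$ cancel and the weights are nonnegative, so
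$$\pm\sum_{j\in B_\pm}g_j=\sum_{j\in B_\pm}\sum_{i\notin B_\pm}|F_{ij}|.$$
Since $N$ contains no pair of neighbours,
$$\sum_{i\in N}|g_i|\le\varepsilon\sum_{i\in N}\sum_{j\in B}|F_{ij}|\le\varepsilon\sum_{j\in B}|g_j|.$$
Together with $z^\top g\ge0$, this gives
$$|v_N|\le\varepsilon\sqrt m\,|v|,\qquad-\varepsilon\sqrt m\,|\zeta_N||v|\le\zeta_B^\top v_B\le|\zeta_B||v|.\tag{16}$$

Let $f$ be as in (14) with $\ell$ in place of $T$, and put
$$H=\prod_{i\in N}k(\zeta_i/\sigma),\qquad\psi=f(|\zeta_B|)H.$$
This function does not depend on $\varepsilon$. Its support misses $\mathbb Ru$ for small $\varepsilon$, because $u\propto\mathbf 1_B+\varepsilon^{-1}\mathbf 1_N$.

By (16), Lemma 1 applies with $\varrho=(-f')_+H+c\varepsilon$ on $\Omega_\varepsilon\cap\operatorname{supp}\psi$, where $c$ depends only on $\psi$ and $m$. On the rest of the support, whose measure tends to zero with $\varepsilon$, take $\varrho=|\nabla\psi|$. Elsewhere take $\varrho=0$. This choice is the same for all estimators in $\mathcal A(G)$. Letting $\varepsilon\to0$ gives
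$$\gamma^*\int\frac{\psi^2}{|\zeta|^2}\,d\zeta\le4\int(-f')_+^2H^2\,d\zeta.$$
Divide by $\sigma^{|N|}$, let $\sigma\to0$, and use polar coordinates for $\zeta_B$. We obtain (15) with $\gamma^*$ and $\ell$ in place of $\gamma(\widehat\theta)$ and $T$. Hence $\gamma^*\le(\ell-2)_+^2$. $\square$

**Proof of Proposition 5.** Minimizing (10) over $\beta$ replaces its second term by $\tau^{-2}\theta^\top C\theta$, where
$$C=A-AX(X^\top AX)^{-1}X^\top A.$$
Thus $\widehat\theta^{\rm FH}$ is $\widehat\theta^{\rm EB1}$ for this $C$, with $a=m-1-p$.

Scale $A$ so that $K_A=D^{1/2}AD^{1/2}$ has largest eigenvalue 1. Then $K=K_A^{1/2}(I_m-\Pi_X)K_A^{1/2}$, where $\Pi_X$ is the orthogonal projection onto the $p$ columns of $K_A^{1/2}D^{-1/2}X$. Hence
$$\lambda_{\max}(K)\le1,\qquad\operatorname{tr}K\ge T(A,D)-p.$$
Suppose that $2T(A,D)\ge m+p+3$. Since $T(A,D)\le m-1$, we have $a\ge4$, and
$$a\le2\{T(A,D)-p-2\}\le2\{T(C,D)-2\}.$$
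So $\widehat\theta^{\rm FH}$ is minimax by (2). Its risk at $\theta=0$ is below $m$, so it dominates $y$.

For necessity, let $p=0$, $a=m-1$ and $T=T(A,D)$. Use the rotated coordinates from the proof of Proposition 3, with $s_i=s_i(\hat\tau_1^2)$ and sums taken over $b_i>0$. By Stein's identity [20, (41)], $R-m=E[\widehat\Delta]$, where
$$\widehat\Delta=-2\sum_is_i+4\,I(\hat\tau_1^2>0)\frac{\sum_is_i^3z_i^2/b_i}{\sum_is_i^2z_i^2/b_i}+\sum_is_i^2z_i^2.$$
Take $z=ne_1+\omega$, where $e_1$ is the first coordinate vector and $\omega\sim\mathcal N_m(0,I_m)$. For fixed $\omega$ and large $n$, we have $\sum_is_iz_i^2=a$. This gives $n^2s_i\to ab_i$, and hence
$$n^2\widehat\Delta\to a(a+4-2T).$$
For every $n$, we have $s_1(1+z_1^2)\le1+a$ and $n^2\le(1+z_1^2)(1+\omega_1^2)$. So $n^2\widehat\Delta\ge-2m(1+a)(1+\omega_1^2)$, and Fatou's lemma yields
$$\liminf_{n\to\infty}n^2(R-m)\ge a(m+3-2T).$$
Minimaxity therefore requires $2T\ge m+3$.

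For Part (i), take $A=C_D+\varepsilon L$, where $L$ has unit weights on all edges of $G$. This matrix has rank $m-1$, because $G$ is connected. Since $2T(C_D,D)\ge2\nu(G)>m+p+3$, the sufficient condition holds for small $\varepsilon$ by continuity. Part (ii) follows from (6), because its hypothesis is $2\nu(G)<m+3$. The nonnegative case is identical. $\square$

**Proof of Proposition 6.** The function $\frac12q^\top Mq-\sum_iD_i^{-1}\log q_i$ is strictly convex on the positive orthant. It tends to infinity at the boundary and at infinity. Its unique stationary point is the required $q$.

Put $W=(q_iq_jM_{ij})$. Its row sums are $1/D_i$, so $C=D^{-1}-W$. Thus $P=I_m-K$ has entries $P_{ij}=x_ix_jM_{ij}$, where $x_i=q_iD_i^{1/2}$. We have $P\succeq0$ because $M\succeq0$, so $C$ is normalized. We have $P\preceq I_m$ because nonnegative weights make $C\succeq0$.

Let $t_S=\mathbf 1^\top(M_{SS})^{-1}\mathbf 1$. The Cauchy-Schwarz inequality gives $M_{SS}\succeq\mathbf 1\mathbf 1^\top/t_S$, so
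$$I_{|S|}\succeq P_{SS}\succeq x_Sx_S^\top/t_S.$$
Therefore $\sum_{i\in S}P_{ii}=|x_S|^2\le t_S$, which is the claim. $\square$

## References

[1] N. Alon, Explicit Ramsey graphs and orthonormal labelings, Electron. J. Combin. 1 (1994) R12.

[2] J.O. Berger, Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss, Ann. Statist. 4 (1976) 223–226.

[3] J. Besag, J. York, A. Mollié, Bayesian image restoration, with two applications in spatial statistics, Ann. Inst. Statist. Math. 43 (1991) 1–20.

[4] P.J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, Ann. Statist. 9 (1981) 1301–1309.

[5] M.E. Bock, Minimax estimators of the mean of a multivariate normal distribution, Ann. Statist. 3 (1975) 209–218.

[6] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems, Ann. Math. Statist. 42 (1971) 855–903.

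[7] L.D. Brown, Estimation with incompletely specified loss functions (the case of several location parameters), J. Amer. Statist. Assoc. 70 (1975) 417–427.

[8] L.D. Brown, A necessary condition for admissibility, Ann. Statist. 8 (1980) 540–544.

[9] G. Casella, Minimax ridge regression estimation, Ann. Statist. 8 (1980) 1036–1056.

[10] I. Csiszár, J. Körner, L. Lovász, K. Marton, G. Simonyi, Entropy splitting for antiblocking corners and perfect graphs, Combinatorica 10 (1990) 27–40.

[11] T. Cubitt, L. Mančinska, D. Roberson, S. Severini, D. Stahlke, A. Winter, Bounds on entanglement assisted source-channel coding via the Lovász ϑ number and its variants, IEEE Trans. Inform. Theory 60 (2014) 7330–7344; arXiv:1310.7120.

[12] R.E. Fay, R.A. Herriot, Estimates of income for small places: an application of James-Stein procedures to census data, J. Amer. Statist. Assoc. 74 (1979) 269–277.

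[13] S. Feldman, M.R. Gupta, B.A. Frigyik, Multi-task averaging, Advances in Neural Information Processing Systems (2012); arXiv:1107.4390.

[14] F. Göring, C. Helmberg, S. Reiss, Graph realizations associated with minimizing the maximum eigenvalue of the Laplacian, Math. Program. 131 (2012) 95–111.

[15] M. Grötschel, L. Lovász, A. Schrijver, Relaxations of vertex packing, J. Combin. Theory Ser. B 40 (1986) 330–343.

[16] W. James, C. Stein, Estimation with quadratic loss, Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1 (1961) 361–379.

[17] T. Leinster, M.W. Meckes, Maximizing diversity in biology and beyond, Entropy 18 (2016) 88.

[18] L. Lovász, On the Shannon capacity of a graph, IEEE Trans. Inform. Theory 25 (1979) 1–7.

[19] A.W. Marshall, I. Olkin, Scaling of matrices to achieve specified row and column sums, Numer. Math. 12 (1968) 83–90.

[20] R. Nakada, T. Kubokawa, M. Ghosh, S. Karmakar, Shrinkage estimation with singular priors and an application to small area estimation, J. Multivariate Anal. 183 (2021) 104726.

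[21] N. Shinozaki, Y.T. Chang, Minimaxity of empirical Bayes estimators of the means of independent normal variables with unequal variances, Comm. Statist. Theory Methods 22 (1993) 2147–2169.

[22] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[23] M. Szegedy, A note on the ϑ number of Lovász and the generalized Delsarte bound, Proc. 35th IEEE Symp. Foundations of Computer Science (1994) 36–39.
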